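# Long-range spatial constraints in an ALC(D) spatio-temporalisation with fixpoints: a complete classification for three spatial algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isli's description logics MTALC(D_x) describe spatial change over tree-like time. Their concrete domain is generated by RCC8, by the cardinal direction algebra CDA, or by the ternary orientation algebra CYC_t. His main result is a nondeterministic exponential-time bound for satisfiability with respect to weakly cyclic TBoxes, with constraints between values a bounded number of functional steps apart. We add arbitrary fixpoints, converse roles, and positively occurring universal constraints along regular paths. These relate unboundedly many values at unbounded distances. For each of the three algebras, and every set of predicates allowed in such constraints, we prove that satisfiability is either ExpTime-complete or undecidable, and we give the boundary explicitly. For RCC8, the decidable sets are the subsets of one set of 152 of the 256 relations. In linear time the decidable cases are PSpace-complete. Without Kleene star in the paths, the undecidable branching-time cases become 2ExpTime-complete.

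## 1 Introduction

Temporal logics describe how a system evolves, and qualitative spatial calculi describe how objects lie at one moment. Isli [16] combined the two in a description logic MTALC(D_x). Its roles lead from a moment to its immediate successors, and its concrete features take values in the domain of a spatial relation algebra (RA) x. He gave a NExpTime bound for satisfiability with respect to weakly cyclic TBoxes, and later asked for an extension subsuming the μ-calculus [17].

The spatial constraints of that logic are local. One can say that a region is disjoint from its next position. There is no construct for saying that it is disjoint from *all* its later positions, or for comparing all positions of two objects over all branches of the future.

The goal of this work is to determine exactly when such constraints can be added. For a set S of predicates of x, the logic μMTALC(D_x; S) extends MTALC(D_x) with:

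1. arbitrarily nested least and greatest fixpoints, and converse roles;
2. existential constraints, with any predicate, along chains of roles that need not be functional;
3. universal constraints, with a predicate from S, along regular path expressions.

Concepts are in negation normal form, so the constraints in item 3 occur only positively. Definition 2.1 divides the sets S into *tame* and *wild* ones by inspecting their atoms.

**Theorem 1.1.** *Let x ∈ {RCC8, CDA, CYC_t}, and let S be a set of predicates of x.*

1. *If S is tame, satisfiability in μMTALC(D_x; S) is ExpTime-complete. It is PSpace-complete in linear time, that is, when the only role is one abstract feature.*
2. *If S is wild, satisfiability is undecidable, indeed Σ¹₁-hard, even in linear time and without fixpoint alternation.*

**Theorem 1.2.** *If S is wild, satisfiability of μMTALC(D_x; S) concepts whose paths contain no Kleene star is 2ExpTime-complete.*

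Isli's problem is contained in the case S = ∅ and is therefore ExpTime-complete. For local constraints alone, later work makes this bound expected. Our contribution is that the bound survives non-local constraints, together with its exact limit.

### 1.1 Eliminating long-range constraints: an overview

Local constraints give networks of bounded treewidth, which can be solved by patching small solutions together. A universal constraint can put an infinite complete bipartite graph into the network, so this method no longer applies.

We study instead which *equalities* a network can force. For tame predicates, a solvable network has a solution in which only polynomially many values, or coordinates, occur on both sides of any edge of the time tree. These equalities can be written into the node labels, and the remaining conditions can then be checked locally. The outcome is a polynomial-time reduction to a μ-calculus with no concrete domain. Every wild set, in contrast, can compare the lengths of two sequences.

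### 1.2 Related work

**Local constraints.** Lutz and Miličić [20] proved decidability with general TBoxes for ω-admissible concrete domains, including RCC8. Borgwardt, De Bortoli and Koopmann [7] obtained ExpTime-completeness when the domain's constraint problem is in ExpTime. Their paths contain at most one role, and they leave longer non-functional paths for future work. Demri and Gu [12] recover the bound with constraint automata and extend it to inverse roles and to functional roles. These are the closest results to ours. They cover more domains, and [12] also treats nominals, but all their constraints are local. For the integers see [13, 18], and for PSpace bounds in linear time see [2, 10].

**Non-local constraints.** Wolter and Zakharyaschev [26] suggested comparing a region with all, or with some, future positions of another. We treat the first kind of comparison. Remote equality tests are decidable in the logic of repeating values [11]. Existential remote order comparisons lead to undecidability [4, 8]. Bhaskar and Praveen [5] obtain decidability in linear time when regular expressions select the past positions to be compared.

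**Finite networks.** Our boundary differs from the tractability boundary for finite networks [19, 23]. Together with the atoms, {NTPP, TPPi} is NP-hard and {DC, TPP} is tractable [23]. Here the first is tame and the second wild.

### 1.3 Background results

We use the following published facts.

- **(F1)** Every countable family of nonempty regular closed sets of a topological space has a copy, with the same RCC8 atoms, among the nonempty regular closed subsets of the plane [21].
- **(F2)** Satisfiability in the μ-calculus with converse and graded modalities is in ExpTime [6]. For the linear-time μ-calculus with past, it is in PSpace [25].
- **(F3)** Satisfiability is ExpTime-hard for CTL and PSpace-hard for linear temporal logic [14, 24]. Alternating exponential space equals 2ExpTime [9]. It is Σ¹₁-hard to decide whether a nondeterministic two-counter machine has a run that visits its first instruction infinitely often [1].

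We also use positional determinacy of parity games, quantifier elimination for (ℚ, <), and the fact that every countable linear order embeds in ℚ.

## 2 The spatial relations used as predicates

In each RA, a predicate is a set of atoms, read as their disjunction.

### 2.1 The RA RCC8

Values are regions, that is, nonempty regular closed subsets of the plane. The atoms are DC, EC, PO, EQ, TPP, NTPP, TPPi and NTPPi. We call DC and EC the *discrete* atoms, and the last four the *proper-part* atoms.

### 2.2 The RA CDA

Values are points (ξ, η). An atom is a pair (α, β) ∈ {<, =, >}², comparing the first and the second coordinates of two points. The four atoms without "=" are *generic*. They form the vertices of a square.

A predicate containing (=,=) and all four generic atoms is a *horizontal lock* if it omits (<,=) or (>,=). It is a *vertical lock* if it omits (=,<) or (=,>). A predicate can be both.

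### 2.3 The RA CYC_t

Values are orientations in the plane. An atom says, for each of the three pairs in a triple, whether one member is equal to, left of, opposite to, or right of the other. The eight atoms using only left and right are *generic*. They form the vertices of a cube.

A face of the cube fixes the relation between two arguments u and v. Its four vertices correspond to the four open arcs into which ±u and ±v cut the circle, as locations of the third argument. Opposite vertices correspond to opposite arcs.

### 2.4 Tame sets of predicates

A predicate of CDA or CYC_t is *square-closed* if, whenever it contains two opposite vertices of a two-dimensional face, it contains all four vertices of that face.

**Definition 2.1 (tame set).** S is *tame* in the following cases, and *wild* otherwise.

1. **RCC8.** No P ∈ S with PO ∉ P contains both a discrete atom and a proper-part atom, or both a proper-part atom and its converse.
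2. **CDA.** Every member of S is square-closed, and S contains no horizontal lock or contains no vertical lock.
3. **CYC_t.** Every member of S is square-closed.

Adding predicates with at most one atom preserves tameness. The 152 RCC8 predicates allowed by item 1 are:

- the 128 that contain PO;
- the 20 included in {TPP, NTPP, EQ}, in its converse, or in {DC, EC, EQ};
- four *exceptional* ones: {NTPP, TPPi}, {NTPP, TPPi, EQ} and their converses.

## 3 The description logics μMTALC(D_x; S)

Let A range over concept names, Z over fixpoint variables, g over concrete features, and R over roles. Some roles are designated as abstract features. Let k be the arity of x.

**Definition 3.1 (concepts).** Paths and concepts are given by

π ::= ε | R | R⁻ | A? | ¬A? | π ∪ π | π;π | π\*

C ::= ⊤ | ⊥ | A | ¬A | Z | C ⊓ C | C ⊔ C | ∃Q.C | ∀Q.C | μZ.C | νZ.C | ∃(w₁g₁)…(w_k g_k).P | ∀(π₁g₁)…(π_k g_k).P′.

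Here Q is a role or its converse, each w_i is a finite word of roles, P is any predicate, and P′ ∈ S.

Isli's predicate concepts are the existential ones in which the w_i consist of abstract features. They are negated by complementing P. A greatest fixpoint can require a concept at all reachable nodes, so general inclusions between his concepts are expressible.

An axiom B ≐ E of a weakly cyclic TBox is handled in the same way. We require B to be equivalent to μZ.E[Z/B] if B is an eventuality, and to νZ.E[Z/B] otherwise. Axioms read as plain equivalences need no fixpoint. The translation is polynomial.

## 4 Examples

**Example 4.1.** Let f be an abstract feature. The concept

νZ.( ∀(g)(f;f\* g).{DC, EC} ⊓ ∃f.Z )

says that a moving region never overlaps ground that it has already covered. Its predicate is tame.

**Example 4.2.** The concept ∀(R\* g)(R\* h).{NTPP, NTPPi} says that any future position of g and any future position of h are strictly nested, one way or the other. Its predicate is wild.

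## 5 Semantics

An interpretation is a countable rooted tree with the following data, for the symbols of the concept at hand:

- each concept name denotes a set of nodes;
- each role denotes a serial subset of the parent–child relation, which is functional for an abstract feature;
- each concrete feature denotes a total function from nodes to values.

Paths, connectives, modalities and fixpoints have their usual meaning. The concept ∀(π₁g₁)…(π_k g_k).P holds at v if P(g₁(v₁), …, g_k(v_k)) holds for every choice of nodes v_i reached from v by π_i. The existential form asks for one such choice. A closed concept is *satisfiable* if it holds at the root of some interpretation.

Isli uses full trees of fixed finite degree. This makes no difference. Lemma 6.1 bounds the branching, and a tree can be padded with subtrees that no role attaches to it.

## 6 From concepts to systems of constraints

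**Lemma 6.1.** *Existential predicate concepts can be removed in polynomial time, preserving satisfiability, by adding star-free universal ones with atomic predicates. If the resulting concept is satisfiable, it has a model of branching at most d, where d is linear in its size.*

**Proof:** For each ∃(w₁g₁)…(w_k g_k).P, take fresh concrete features h₁, …, h_k. Replace the concept by

( ⊔_{p∈P} ∀(h₁)…(h_k).p ) ⊓ ⊓_i ∃w_i.Same(g_i, w_i⁻h_i).

Here w_i⁻ retraces w_i, and Same is the universal concept with the equality atom, with one argument repeated for CYC_t. In a tree, w_i⁻ returns to the starting node. So the replacement implies the original, and the two are equivalent when the h_i hold chosen witnesses. All occurrences are positive, so satisfiability is preserved.

Now take a model and a positional winning strategy in its evaluation game, treating predicate concepts as atomic. Starting at the root, keep the children that the strategy selects for existential modalities, and one successor for each role. Universal predicate concepts stay true, since paths reach fewer nodes. The strategy therefore still wins. ∎

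### 6.1 Walkers and systems

From now on a *tree* is a prefix-closed subset of {1, …, d}\*, labelled with sets of names. The label of a node records its last letter, or that it is the root. A *local condition* is a Boolean formula on the labels of a node and its parent, required at every node. A *variable* is a pair of a node and a concrete feature.

A *walker* is a nondeterministic finite automaton whose transitions stay at a node, move to its parent, or move to a child. Transitions are guarded by Boolean formulas on the labels involved. A *site* is a pair of a node and a state, and an enabled transition gives a *step* between sites.

Each concrete feature has its own start state, with no incoming transitions, and its own final state, with no outgoing ones. Thus every variable has a start site and a final site, and a walker defines a binary relation ρ on variables.

For a site z, let In(z) be the set of variables whose start site reaches z. Let Out(z) be the set of variables whose final site is reached from z. Then In(z) × Out(z) ⊆ ρ.

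A binary *constraint* (ρ, P) requires P of all pairs in ρ. A ternary constraint (ρ₁, ρ₂, ρ₃, P) requires P of all (a₁, a₂, a₃) for which some variable w has (w, a_i) ∈ ρ_i for each i.

**Definition 6.2 (system).** A *system* consists of auxiliary names, a local condition, and finitely many constraints. It *accepts* a tree if some labelling by the auxiliary names satisfies the local condition and makes the constraints jointly solvable. It is *free* if it has no constraints. Two systems are *equivalent* if they accept the same trees.

Take a concept C as produced by Lemma 6.1. Replace each universal predicate concept E by a fresh name A_E, obtaining C°. Encode each role by a name on the lower node of each of its edges.

The statement "E holds wherever A_E does" is a constraint. In the binary case, its walker follows π₁⁻¹; A_E?; π₂. Let Σ_C be the system of these constraints. By monotonicity, C is satisfiable if and only if Σ_C accepts some tree that encodes serial roles, encodes functional abstract features, and satisfies C° at the root.

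### 6.2 Two tools

Below, "polynomial" refers to the size of the system and to d. A *term* is built from walkers by union, composition, converse, reflexive-transitive closure and intersection. The treatment of intersection by loops follows Göller, Lohrey and Lutz [15].

**Lemma 6.3.** *Constraints given by terms with boundedly nested intersections can be replaced by constraints given by walkers. A requirement that such a term be empty can be replaced by a local condition. Both replacements take polynomial time and yield equivalent systems.*

**Proof:** All operations except intersection are the usual automaton constructions.

To intersect two walkers, introduce a name L_{pq} for each pair of states of the same walker. It is intended to mark the nodes v at which (v,p) reaches (v,q). Require locally that the marked pairs at each node:

- form a reflexive and transitive relation containing the stationary steps;
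- are closed under a step to a neighbour, followed by a marked pair there, followed by a step back.

The intended labelling satisfies these conditions. By induction on the length of walks, every labelling satisfying them includes the intended one.

The new walker keeps a pair of states. It either moves both components to the same neighbour, or changes one component along a marked pair. Every walk in a tree consists of loops and of the steps along the simple path between its ends. So the new walker always includes the intersection, and equals it under the intended labelling.

This suffices, because all term operations are monotone and enlarging a relation only strengthens a constraint. Each level of intersection costs a polynomial.

For emptiness, guess a set of sites that contains all start sites, is closed under steps, and contains no final site. ∎

An edge of the tree divides the variables into two *sides*. An equivalence relation on variables has *width* at most W if, for every edge, at most W classes meet both sides.

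**Lemma 6.4.** *Given W in unary, one can construct in polynomial time auxiliary names, a local condition and two walkers with the following properties. Under every labelling satisfying the condition, the walkers define an equivalence relation and its complement. Every equivalence of width at most W arises in this way.*

**Proof:** Let there be m concrete features. Give each node m + (d+1)W slots. The labels assign a slot to each variable of the node, and specify a partial matching between the slots of the node and those of its parent. Two variables are equivalent if their slots are linked along the simple path between their nodes. Since links are matchings, this is an equivalence.

A walker can follow a simple path by remembering its last move. It can also track the current slot, or the fact that the link has been lost. This defines both relations.

Given an equivalence of width at most W, assign a slot at v to each class that has a variable at v or meets both sides of an edge at v. Link slots of the same class. ∎

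## 7 Eliminating tame constraints

**Theorem 7.1.** *Let S be tame. Every system with predicates from S can be transformed in polynomial time into an equivalent free system.*

Let N be the total number of walker states. Fix a labelled tree and an edge e with lower node v. A *block* is a product In(z) × Out(z) with z a site at v. There are at most N blocks. Every pair of a walker relation that e separates lies in a block of that walker, because its walk visits v.

We also consider *finite restrictions*, in which only tuples from a finite set of variables are constrained. Blocks are then restricted to that set.

### 7.1 The case of RCC8

We first recall when abstract relations can be realised by regions. The proof uses the known fork models [22, 26].

**Lemma 7.2.** *Let ≤ be a partial order on a countable set. Let ≪ be an irreflexive subrelation of ≤ with ≤;≪;≤ ⊆ ≪. Let Dc ⊆ Dr be symmetric irreflexive relations, downward closed in both arguments, with ≪;Dr ⊆ Dc. Then the elements can be mapped to regions so that ≤ is inclusion, ≪ is NTPP, Dr is discreteness, and Dc is DC.*

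**Proof:** Call a pair (X,Y) of upward closed sets *admissible* if:

- neither set contains a Dr-pair;
- X × Y contains no Dc-pair;
- a ∈ X ∪ Y and a ≪ b imply b ∈ X ∩ Y.

For each admissible pair, take two open points labelled X and Y, and a third point whose least neighbourhood consists of all three. Form the disjoint union of these spaces. Map a to the closure of the set of open points whose label contains a. Each of the four relations then implies its intended meaning, with a ≪ b giving inclusion in the interior.

For the converses, put ↑a = {c : a ≤ c} and ⇑a = {c : a ≪ c}. The following admissible pairs witness the failures.

| Failure | X | Y |
|---|---|---|
| a ≤ b | ↑a | ↑a |
| a ≪ b | ↑a | ⇑a |
| Dr(a,b) | ↑a ∪ ↑b | ↑a ∪ ↑b |
| Dc(a,b) | ↑a ∪ ⇑b | ↑b ∪ ⇑a |

In the last row, a Dr-pair inside X or Y would give Dc(a,b), by ≪;Dr ⊆ Dc and downward closure. The pair (↑a, ↑a) also shows that each image is nonempty. Now apply (F1). ∎

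**Lemma 7.3.** *Constraints with exceptional predicates can be replaced in polynomial time by constraints with {NTPP}, {TPPi} or {TPPi, EQ}, giving an equivalent system.*

**Proof:** Up to converse, the constraint is (ρ, {NTPP} ∪ P₁) with P₁ ⊆ {TPPi, EQ}. Use auxiliary names to colour some steps of ρ green. Impose P₁ along the walks that are entirely green, and NTPP along all other walks. For every colouring, this implies the original constraint.

Conversely, fix a solution. Suppose that pairs (a,b) and (a′,b′) of some In(z) × Out(z) both satisfy P₁. Then (a,b′) satisfies P₁. Otherwise b ⊆ a NTPP b′ ⊆ a′, and (a′,b) has the forbidden atom NTPPi.

Colour a step z → z′ green if some pair in In(z) × Out(z′) satisfies P₁. A walk whose ends satisfy P₁ is then entirely green.

Along an entirely green walk from a, every site z has some b ∈ Out(z) with P₁(a,b). This holds at the start site, whose In-set is {a}. It passes along each green step by the observation above. At the final site, it says that the ends of the walk satisfy P₁. ∎

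Assume now that no predicate is exceptional, and close the constraints under converse. Define three kinds of unions of their relations:

- U, over the constraints with P ⊆ {TPP, NTPP, EQ};
- G, over those with P ⊆ {DC, EC, EQ};
- F_r, for an atom r, over those with r ∉ P.

For an equivalence ∼ on the variables, with complement ≁, put

- ≼ = (U ∪ ∼)\*;
- ≺ = ≼ ∩ ≁;
- ≪ = ≼ ; (≺ ∩ F_TPP) ; ≼;
- Dr = ≼ ; (G ∩ ≁) ; ≽;
- Dc = (≼ ; (Dr ∩ F_EC) ; ≽) ∪ (≪ ; Dr) ∪ (Dr ; ≫).

Call ∼ *clean* if the following five relations are empty:

≺ ∩ ≽,  ∼ ∩ F_EQ,  ≪ ∩ F_NTPP,  Dr ∩ Id,  Dc ∩ F_DC.  (1)

The *kernel* of an assignment relates the variables that have equal values.

**Lemma 7.4.** *An equivalence is the kernel of a solution if and only if it is clean. The same holds in every finite restriction.*

**Proof:** In a solution with kernel ∼, the five defined relations imply, in order, inclusion, proper inclusion, NTPP, discreteness and DC. So the relations (1) are empty.

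If ∼ is clean, then ≼, ≪, Dr and Dc satisfy the hypotheses of Lemma 7.2 on the quotient by ∼. Take the resulting regions, and consider a pair constrained by P.

If the atom of the pair is EQ, NTPP or DC, it belongs to P by (1). If it is TPP or EC, it belongs to P, since otherwise the pair would be in ≪ or in Dc. The converse atoms are symmetric. Finally, if PO ∉ P, the pair lies in U, U⁻¹ or G. It then lies in ≼, ≽ or Dr, so its atom is not PO. ∎

**Lemma 7.5.** *Solvable constraints have a solution whose kernel has width at most 4N⁴.*

**Proof:** First take a finite restriction, and a solution σ whose kernel ∼ is minimal under inclusion. Fix an edge e. Call a value *shared* if σ takes it on both sides.

For a block A × B, call σ(A) ∩ σ(B) its *core*. The core of a block of U has at most one member, which we call *pinned*. The core of a block of G consists of pairwise discrete regions.

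For each nonempty block A × B of U, choose one value in σ(A) and call it a *seed*. If e separates (a,b) ∈ U, then σ(b) includes a seed. Every pinned value also includes a seed.

*Splitting a class.* Let c be shared and not pinned. Split its class along e, obtaining ∼′, and use primes for the relations derived from ∼′. By minimality and Lemma 7.4, ∼′ is not clean.

Clearly ≼′ ⊆ ≼. Also ≺′ ⊆ ≺. Otherwise a ≼′-chain would join the two halves of the split class. All its values would be c, and it would cross e by a U-pair, so c would be pinned. Hence ≪′ ⊆ ≪, and the first three relations in (1) remain empty.

One of the last two is therefore nonempty. The derivation of a member uses one pair (a,b) ∈ G ∩ ≁′. We must have a ∼ b, since ∼ is clean. Thus e separates a from b, both have value c, and **c lies in the core of a block of G**.

Up to exchanging a and b, the derivation gives variables a′ ≼′ a and b′ ≼′ b with one of the following:

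1. a′ = b′;
2. a′ ≪′ a and (a′,b′) ∈ F_DC;
3. (a′,b′) ∈ F_DC, and some (a″,b″) ∈ F_EC has a′ ≼′ a″ ≼′ a and b′ ≼′ b″ ≼′ b.

Suppose that some ≼′-chain ending at a or b crosses e. If it crosses by a U-pair, c includes a seed. If it crosses by a ∼′-pair, c properly includes another shared value.

*When no such chain crosses.* Case 1 is then impossible, and e separates the pairs (a′,b′) and (a″,b″). Record the case, and a block of G, F_DC or F_EC, as appropriate, for each of its two or three pairs. There are at most N² + N³ records.

Two distinct values c₁, c₂ cannot have the same record. If they did, (a₁,b₂) would lie in G, so σ(a₁) and σ(b₂) would be discrete. In case 2, this makes σ(a₁′) and σ(b₂′) disconnected. In case 3, σ(a₁″) and σ(b₂″) are discrete and not EC, which gives the same conclusion. But (a₁′,b₂′) lies in the recorded block of F_DC, a contradiction.

Declare these at most N² + N³ values to be seeds as well.

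*Counting.* By induction on inclusion among the finitely many shared values, every shared value includes a seed. A seed is included in at most one member of the core of each block of G. So the number of shared values is at most N + N(N + N² + N³) ≤ 4N⁴.

Finally, exhaust the variables by finite sets, and pass to a subsequence along which the kernels stabilise on every pair. The limit has width at most 4N⁴ and is clean, since a failure of either property involves finitely many variables. Lemma 7.4 gives the solution. ∎

**Proof of Theorem 7.1 for RCC8:** Apply Lemma 7.3. Guess ∼ by Lemma 6.4, with W = 4N⁴. Replace the constraints by the emptiness of the five terms (1), in which intersections are nested at most three deep. Lemmas 7.4 and 7.5 give equivalence, and Lemma 6.3 gives a free system. ∎

### 7.2 The cases of CDA and CYC_t

There are countably many variables, so CDA values may be taken in ℚ².

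An orientation is θ or θ + π for a unique θ ∈ [0,π). Embedding the angles in use into ℚ, we represent it by a coordinate ξ ∈ ℚ and a sign. Two orientations are equal or opposite exactly when their coordinates agree. Every atom is determined by the signs and the order of the coordinates.

The *kernels* of an assignment are now equality of ξ and, for CDA, equality of η.

Let P⁺ be P together with all non-generic atoms. A *fibre* of a predicate is the set of values allowed for one argument when the others are fixed. Let cl(A) be the intersection of all fibres of P⁺ that include A. Enlarging one factor at a time shows that

A₁ × … × A_k ⊆ P⁺ implies cl(A₁) × … × cl(A_k) ⊆ P⁺.  (2)

**Lemma 7.6.** *If P is square-closed, every finite set A has a subset of at most 12 values with the same closure.*

**Proof:** We find a subset such that every fibre including it also includes A.

For CYC_t, a fibre over an equal or opposite pair is everything. Any other pair cuts the values of one sign into three open intervals. The outer two lie in opposite arcs, so a fibre including both also includes the middle one. Hence:

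(3) Within each sign, a fibre of P⁺ is an interval, possibly empty, together with at most two points.

Keep the first three and the last three members of A of each sign. If a fibre includes these and further members exist, its interval contains a member of each triple, and so everything between them.

For CDA, a fibre consists of the two axis-parallel lines through a point, together with nothing, a quadrant, a half-plane, or the whole plane. It is therefore an intersection of sets, each the union of a closed axis-parallel half-plane and a line perpendicular to its boundary.

For the sets {η ≤ s} ∪ {ξ = t}, keep a highest point a of A, and a highest point among those with ξ ≠ ξ(a), if there is one. Any such set containing the kept points includes A. The four directions need at most eight points. ∎

**Lemma 7.7.** *If S is tame, solvable constraints have a solution whose kernels have width at most 72N².*

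**Proof:** It suffices to treat finite restrictions. Indeed, we can then pass to a limit of the signs and coordinate comparisons, and embed the limit orders in ℚ.

Take a solution σ with minimal kernels, an edge e, and a value t of ξ occurring on both sides. On one side, increase all coordinates ξ equal to t by an amount smaller than every gap between coordinates. This strictly refines the ξ-kernel and changes no other kernel. So the change violates a constraint, on a tuple that has coordinate t on both sides.

*CDA.* The violated pair (a,b) has an atom (=,β) ∈ P under σ, while (α,β) ∉ P for some α ∈ {<,>}. Record α, β and a block of that constraint containing the pair. List the values with a given record as t₁, t₂, …, so that t_i α t_j for i < j. Let (a_i,b_i) be their pairs. Every (a_i,b_j) satisfies P.

Suppose β is ">"; the case "<" is symmetric. Since P is square-closed, it omits (α⁻¹,>) or (α,<).

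- If it omits (α⁻¹,>), two values would give η(a₁) ≤ η(b₂) < η(a₂) ≤ η(b₁) < η(a₁).
- If it omits (α,<), then η(a_i) = η(b_j) for i < j. Three values would give η(a₂) = η(b₃) = η(a₁) = η(b₂).

Both are contradictions. These records therefore account for at most 8N values.

Suppose β is "=". Then σ(a_i) = σ(b_i). The coordinates η(a_i) occur on both sides, and they are distinct because (α,=) ∉ P. If there are two values, (a₁,b₂) and (a₂,b₁) have opposite generic atoms. In that case P is a horizontal lock.

By symmetry, assume S has no horizontal lock. Then at most 10N values of ξ occur on both sides. The same argument with the axes exchanged bounds the number for η by 8N + 2N·10N.

*CYC_t.* In the violated triple, one argument c is alone on its side. Call the others a and b. There is a set K containing c such that the triple remains constrained when c is replaced by any member of K:

- If the common starting variable w is on the side of a and b, the walk to c visits a site z at the lower node of e. Take K = Out(z).
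- Otherwise the walks to a and b visit sites z₁ and z₂ at that node. Let K consist of the variables that c's walker reaches from some w′ from which the other two walkers reach z₁ and z₂.

Altogether there are at most 3(N + N²) such sets.

The new atom of the triple is also obtained by fixing σ(a) and σ(b) and moving σ(c) slightly, to a point c\* of the same sign. The fibre of P over σ(a), σ(b) includes σ(K) and omits c\*.

If ξ(a) = ξ(b), both equal t. The fibre then omits the whole open ray from σ(c) through c\*. If ξ(a) ≠ ξ(b), the new atom is generic, so the fibre of P⁺ omits c\* too. By (3), one side of c\* then contains at most two values of σ(K) of that sign.

In both cases σ(c) is among the first three or the last three values of its sign in σ(K). Each K therefore accounts for at most 12 values t. ∎

**Proof of Theorem 7.1 for CDA and CYC_t:** We treat coordinates as rational-valued variables, and reduce everything to constraints with ≤ and ≠.

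*Step 1: kernels.* Guess the signs, and guess the kernels by Lemma 6.4 with W = 72N². Impose equality of the relevant coordinate along each guessed equivalence, and disequality along its complement. By Lemma 7.7, the system remains equivalent.

*Step 2: non-generic atoms.* Replace each P by P⁺, and separately forbid each non-generic atom outside P.

For CDA, forbidding (=,β) on ρ means forbidding β between the η-coordinates on ρ ∩ ∼_ξ. The atoms (α,=) are symmetric.

For CYC_t, use tests to fix the signs of the three arguments. Up to renumbering, the atom is then either impossible, or equivalent to "ξ₁ = ξ₂ and ξ₁ β ξ₃" for some β. We forbid β on

(ρ₁ ∩ (ρ₂ ; ∼_ξ))⁻¹ ; ρ₃.

In all cases, the complement of β is ≤, ≥ or ≠.

*Step 3: the predicates P⁺.* View a binary constraint as having two walkers, the identity and ρ. Give each site z a set s(z) of at most 12 values, stored in new concrete features at its node. Auxiliary names say which of these features are in use. Replace the constraint by three requirements:

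1. the value of each variable lies in cl(s(z)) for its final site z;
2. s(z′) ⊆ cl(s(z)) for each step z → z′;
3. s(z₁) × … × s(z_k) ⊆ P⁺ for the start sites z₁, …, z_k of each variable.

Items 1 and 2 put all values of Out(z) in cl(s(z)). With item 3 and (2), they imply the constraint.

Conversely, take a solution σ and finitely many instances of the requirements. Compute Out in the finite graph of the sites and steps that they mention. By Lemma 7.6, choose s(z) ⊆ σ(Out(z)) with the same closure as σ(Out(z)). This satisfies those instances. Propositional compactness, applied to the names and the coordinate comparisons, satisfies all instances together with the other constraints. The resulting countable orders embed in ℚ.

Each requirement concerns a bounded number of values, at one node or at two adjacent nodes. Once the names are fixed, it is first-order over (ℚ, <), and so is a fixed Boolean combination of comparisons. Guess the outcomes of these comparisons by names, check the combination locally, and enforce the outcomes by ≤ and ≠.

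*Step 4: order constraints.* Let Le and Ne be the unions of the relations now constrained by ≤ and by ≠. As for the point algebra [3], the constraints are solvable exactly when

Ne ∩ Le\* ∩ (Le\*)⁻¹ = ∅.

For sufficiency, collapse the strongly connected components of Le, extend the resulting partial order to a linear one, and embed it in ℚ. Lemma 6.3 now gives a free system. ∎

### 7.3 The decision procedure

**Proof of Theorem 1.1(1):** Transform Σ_C into a free system by Theorem 7.1. Write a formula of the μ-calculus with converse and graded modalities, over one child relation, which says the following.

- The initial node has no parent, and every other reachable node has exactly one.
- The children of each reachable node carry distinct directions from {1, …, d}.
- The encoded roles are serial, and the encoded abstract features are functional.
- The local condition holds at all reachable nodes.
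- C° holds at the initial node.

In every model, the reachable part is a tree closed under taking parents. The formula has polynomial size and is satisfiable exactly when C is. By (F2), the problem is in ExpTime.

In linear time we may take d = 1. We then obtain a formula of the linear-time μ-calculus with past, and (F2) gives PSpace.

The lower bounds follow from (F3). CTL and linear temporal logic are expressible without spatial constraints, already by weakly cyclic TBoxes. ∎

## 8 Wild sets of predicates

An *item* is a tuple of values of fixed length. A *qualitative relation* between two items is a Boolean combination of atoms on their components. An *S-relation* is a conjunction of predicates from S on their components.

**Definition 8.1 (comparator).** Take qualitative relations L₀, L₁, M₀, M₁, I, J and S-relations P₀, P₁, T. Read their subscripts modulo 2. For n, m ≥ 1, the network Net(n,m) on items a₁, …, a_n, b₁, …, b_m requires:

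- L_i(a_i, a_{i+1}) for i < n, and M_j(b_j, b_{j+1}) for j < m;
- I(a₁,b₁) and J(a_n,b_m);
- P_i(a_i,b_j) whenever i ≡ j (mod 2).

These relations form a *comparator* if the following hold.

- **(C1)** Net(n,m) is solvable if and only if n > m.
- **(C2)** Let X, Y ⊆ {1, …, m} consist of multiples of 4. Add T(a_{i+1},b_j) to Net(m+1,m), for all i ∈ X and j ∈ Y. The result is solvable if and only if X ∩ Y = ∅.

**Lemma 8.2.** *Every wild set has a comparator.*

**Proof:** In all cases but the last, we find qualitative relations L, M, I and an S-relation P such that:

- (a) I(a,b), L(a,a′) and P(a′,b) imply I(a′,b);
- (b) I(a,b) and M(b,b′) imply I(a,b′);
- (c) there are infinite sequences with L(a_i,a_{i+1}) and M(b_j,b_{j+1}), in which I(a_i,b_j) holds exactly for i ≤ j, and P(a_i,b_j) holds whenever i ≠ j+1.

Given these, use L and M for both parities, and put J = ¬I and P₀ = P₁ = T = P. Property (c) supplies the solutions required by (C1) and (C2).

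In any solution, (b) followed by (a) turns I(a_i,b_j) into I(a_{i+1},b_{j+1}) whenever i ≡ j (mod 2) and these items exist. If n ≤ m, we obtain I(a_n,b_n) and then I(a_n,b_m), contradicting J.

If i ∈ X ∩ Y, then I(a_i,b_i) and T give I(a_{i+1},b_i). For i = m this contradicts J. For i < m, property (a) gives I(a_{i+2},b_i). Propagation yields I(a_{m+1},b_{m−1}), and (b) again contradicts J.

*RCC8.* Up to converse, some P ∈ S omits PO and contains atoms p and q, where p ∈ {TPP, NTPP} and q is discrete or is the converse of p. Let L be PO, and let I and M be inclusion. Property (b) is clear.

If a ⊆ b and a PO a′, then a′ overlaps b and does not include b. As PO ∉ P, property (a) follows.

For (c), we use Lemma 7.2. In both cases below, put a_i < b_j for i ≤ j, and b_j < b_l for j < l.

- If q is the converse of p, add b_j < a_i and a_j < a_i for i ≥ j+2. Let Dr and Dc be empty. Let ≪ be < if p = NTPP, and empty otherwise.
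- If q is discrete, let Dr consist of the pairs {a_i,b_j} and {a_i,a_j} with i ≥ j+2. Let Dc be Dr if q = DC, and only the pairs of the second kind otherwise. Let ≪ consist of the pairs a_i < b_j if p = NTPP, and be empty otherwise.

The hypotheses of Lemma 7.2 hold. In particular, in the second case, a_i ≪ b_j and Dr(b_j,a_l) imply l ≥ i+2, so Dc(a_i,a_l). The atom of (a_i,b_j) is p for i ≤ j and q for i ≥ j+2. Consecutive a's partially overlap.

*CDA, with a predicate that is not square-closed.* Reflect an axis if necessary, and intersect the predicate with its converse. This gives an S-relation P whose generic atoms are exactly (<,<) and (>,>).

Let I and M be coordinatewise ≤. Let L say that some coordinate strictly decreases. Under the hypotheses of (a), one coordinate of a′ is strictly below that of b. Then P prevents the other from being above, which proves (a).

For (c), put b_j = (j,j). Give a_i the coordinates i − 1/2 and i − 7/4, with the larger one first exactly when i is even.

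*CYC_t.* Some fibre of a predicate P ∈ S omits one open arc and includes its two neighbours. Let p, q be any orientations with q left of p. A fixed choice of order and signs then gives u, v ∈ {±p, ±q} with the following property. The fibre over u, v omits the arc (p,q), and includes (q, p+π) and (q−π, p).

Take items a = (o,p,q,u,v) and b = (o,c). The relations L, M and I all require that:

- the two items have the same o;
- every p, q and c lies in the open half-circle left of o, which is linearly ordered;
- p < q, and u, v are chosen as above.

In addition, I(a,b) says q ≤ c, M(b,b′) says c ≤ c′, and L(a,a′) says p′ < q. The S-relation applies P to u, v and c in the appropriate positions.

Property (b) is clear. In (a), we have p′ < c and c ∉ (p′,q′), so q′ ≤ c. For (c), identify the half-circle with the real line, and put p_i = i − 7/4, q_i = i − 1/2 and c_j = j.

*CDA, with both kinds of lock.* Intersecting each lock with its converse gives S-relations H and V. Both contain equality and all generic atoms. Under H, points with the same η are equal. Under V, points with the same ξ are equal.

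Let L₁ = M₁ = (<,=) and L₀ = M₀ = (=,<), so that both sequences are staircases. Put P₀ = H, P₁ = V and T = H ∩ V. Let I be equality, and let J be the negation of coordinatewise ≤.

By induction, every solution has a_i = b_i whenever both exist. This contradicts J if n ≤ m. It contradicts T(a_{i+1},b_i) if i ∈ X ∩ Y.

In the remaining cases, use the same staircase for both sequences. Points whose indices differ by at least two differ in both coordinates, so all constraints hold. ∎

We will impose an S-relation between all items a at nodes of one kind and all items b at nodes of another. In the binary RAs, this takes universal concepts at a common ancestor, with forward paths. In CYC_t, two arguments come from the same item a. We then assert the concept at the node of a, with two empty paths and a third path, possibly using converse roles, to the nodes of the b's.

**Proof of Theorem 1.1(2):** We reduce from the recurrence problem in (F3). Encode a run as a sequence of segments, one for each executed instruction. The first position of a segment is marked and carries the instruction.

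For each counter, names Old and New mark nonempty sets of the other positions. Their sizes exceed by one the counter's value before and after the instruction. The set New is Old with one position added, one removed, or no change, as the instruction dictates. The counter is zero when Old is a singleton.

A finite automaton checks these conditions, the control flow and the initial values. Its run is written in further names and checked between consecutive positions. An "always eventually" concept says that the first instruction recurs. It also forces all segments to be finite.

It remains to equate the number r of New-marks in segment t with the number s of Old-marks in segment t+1. This amounts to r+1 > s and s+1 > r. We use one network Net for each inequality. Its items are stored at the marks, and the first position of the segment supplies the extra a-item. Separate concrete features are used for each counter, each inequality and each parity of t.

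Items are copied unchanged through unmarked positions, and the automaton tracks their parities. Thus L_i and M_j become local constraints. The first and last items are equated with features held constant over the two segments, so I and J become local too. The relations P_i are imposed as described above, using paths that test for segment boundaries, marks and parities.

Distinct networks use disjoint variables. By (C1), the resulting alternation-free concept is satisfiable exactly when the machine has a recurring run. ∎

## 9 Discussion: paths of bounded length

Without Kleene star, a constraint reaches only a bounded distance. Through non-functional roles or unions, it can still reach exponentially many nodes. For tame sets this costs nothing, by Theorem 1.1. For wild sets it costs exactly one exponential.

**Proof of Theorem 1.2:** *Upper bound.* Apply Lemma 6.1 and form Σ_C. A star-free path makes at most linearly many moves, so it follows one of exponentially many sequences of directions.

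For each universal predicate concept and each tuple of such sequences, guess at the starting node an atom of its predicate. Impose that atom on the endpoints whenever the paths can follow those sequences. Constraints with the empty predicate are kept.

This gives an equivalent system of exponential size whose predicates have at most one atom. Such predicates form a tame set. Theorem 7.1 and the procedure of Section 7.3 give 2ExpTime.

*Lower bound.* Take an alternating machine using exponential space. Assume that all its computations halt and that every nonhalting configuration has two successors.

Represent a configuration by a complete binary tree of polynomial depth h, built with abstract features l and r. Abstract features f₁ and f₂ lead from its root to the roots of its successors. Number the leaves 1, …, m+1, where m+1 = 2^h. The tape cells are the leaves whose number is a multiple of 4 and at most m. A cell's symbol includes the state if the head is there.

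Consecutive leaves are reached from their least common ancestor by the chains l rʲ and r lʲ. Consecutive cells are reached by l rʲ rr and r lʲ rr. With names for levels, polynomially many concepts therefore make each cell record the symbols of its neighbours. Each cell then predicts its symbol in both successor configurations.

For each tape symbol γ and each f_s, install Net(m+1,m) on separate concrete features. Its a-items are at the leaves of a configuration. Its b-items are at the first m leaves of the f_s-successor. The qualitative relations use feature chains. The S-relations use (l ∪ r)^h, f_s and tests, and for CYC_t also (l⁻ ∪ r⁻)^h.

Let X be the set of cells predicted to hold γ. Let Y be the set of cells of the successor that do not hold γ. Add the T-constraints of (C2).

The networks use disjoint variables. By (C2), they are all solvable exactly when every prediction is correct. The initial configuration has a polynomial description, and a least fixpoint expresses acceptance. The resulting concept has polynomial size and star-free paths, and it is satisfiable exactly when the machine accepts. By (F3), the problem is 2ExpTime-hard. ∎

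## 10 Conclusion

For RCC8, CDA and CYC_t, deterministic exponential time suffices for arbitrary fixpoints, converse roles, all local constraints, and positive universal constraints along regular paths with predicates from a tame set. Every other set of predicates gives undecidability, or 2ExpTime-completeness when the paths are star-free. The classification does not cover negated long-range constraints, nominals, or other concrete domains.

## References

1. R. Alur, T. Henzinger. A really temporal logic. *J. ACM* 41, 1994.
2. P. Balbiani, J.-F. Condotta. Computational complexity of propositional linear temporal logics based on qualitative spatial or temporal reasoning. *FroCoS*, 2002.
3. P. van Beek. Reasoning about qualitative temporal information. *Artif. Intell.* 58, 1992.
4. A. Bhaskar. LTL with local and remote data constraints. arXiv:2206.01692.
5. A. Bhaskar, M. Praveen. Constraint LTL with remote access. *FSTTCS*, 2023.
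6. P. Bonatti, C. Lutz, A. Murano, M. Vardi. The complexity of enriched μ-calculi. *Log. Methods Comput. Sci.* 4, 2008.
7. S. Borgwardt, F. De Bortoli, P. Koopmann. The precise complexity of reasoning in ALC with ω-admissible concrete domains. *DL*, 2024. arXiv:2405.19096.
8. C. Carapelle. *On the Satisfiability of Temporal Logics with Concrete Domains*. PhD thesis, Leipzig, 2015.
9. A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *J. ACM* 28, 1981.
10. S. Demri, D. D'Souza. An automata-theoretic approach to constraint LTL. *Inf. Comput.* 205, 2007.
11. S. Demri, D. D'Souza, R. Gascon. A decidable temporal logic of repeating values. *LFCS*, 2007.
12. S. Demri, T. Gu. Robustness of constraint automata for description logics with concrete domains. arXiv:2601.19644, 2026.
13. S. Demri, K. Quaas. Constraint automata on infinite data trees: from CTL(Z)/CTL\*(Z) to decision procedures. arXiv:2302.05327, 2023.
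14. E. A. Emerson. Temporal and modal logic. *Handbook of Theoretical Computer Science B*, 1990.
15. S. Göller, M. Lohrey, C. Lutz. PDL with intersection and converse: satisfiability and infinite-state model checking. *J. Symb. Log.* 74, 2009.
16. A. Isli. Bridging the gap between modal temporal logics and constraint-based QSR as an ALC(D) spatio-temporalisation with weakly cyclic TBoxes. arXiv:cs/0307040, 2003.
17. A. Isli. A spatio-temporalisation of ALC(D) and its translation into alternating automata augmented with spatial constraints. arXiv:2002.12760, 2020.
18. N. Labai, M. Ortiz, M. Šimkus. An ExpTime upper bound for ALC with integers. *KR*, 2020.
19. G. Ligozat. Reasoning about cardinal directions. *J. Vis. Lang. Comput.* 9, 1998.
20. C. Lutz, M. Miličić. A tableau algorithm for description logics with concrete domains and general TBoxes. *J. Autom. Reason.* 38, 2007.
21. C. Lutz, F. Wolter. Modal logics of topological relations. *Log. Methods Comput. Sci.* 2, 2006.
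22. J. Renz. A canonical model of the Region Connection Calculus. *KR*, 1998.
23. J. Renz, B. Nebel. On the complexity of qualitative spatial reasoning: a maximal tractable fragment of the Region Connection Calculus. *Artif. Intell.* 108, 1999.
24. A. P. Sistla, E. Clarke. The complexity of propositional linear temporal logics. *J. ACM* 32, 1985.
25. M. Vardi. A temporal fixpoint calculus. *POPL*, 1988.
26. F. Wolter, M. Zakharyaschev. Spatio-temporal representation and reasoning based on RCC-8. *KR*, 2000.
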